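\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}

\title{Largest Schemes and Universal Basins\\ in Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Amendola and Settepanella gave an $O(M^3\log M)$ algorithm for the universal basin of attraction of a social outcome, under a complete strict social rule on $M$ outcomes. We give a short proof from the definitions that the basin can be computed within this time. The universal basin, defined as a union over all objects schemes, is the basin of one largest scheme, so a single graph search finds it. With the rule given as a table, this takes $O(M^{\log_2 6})=O(M^{2.585})$ time. The original algorithm tacitly uses a stronger notion of best neighbor than the one defined with it. For that notion we prove it correct, and our search takes $O(M^2)$ time. For the notion as defined, we show that it needs a small correction, which we supply.
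\end{abstract}

\begin{center}
{\small{\bf Keywords}:\\
Social rule, objects scheme, basin of attraction, tournament, algorithm.}
\end{center}

\section*{Introduction}

Since the work of Condorcet and Arrow~\cite{Arrow}, social choice theory has had to allow for cycles in collective preferences. When cycles are present, the result of a sequence of votes can depend on which alternatives are compared and in what order.

Marengo and Settepanella~\cite{MS} study this dependence for outcomes made up of several features. An authority groups the features into \emph{objects}, and society revises the current outcome one object at a time. The \emph{universal basin of attraction} $\Psi(z)$ consists of the starting points from which some grouping, or \emph{objects scheme}, can lead society to $z$ and keep it there. Numerical and probabilistic aspects of the model are treated in~\cite{AS,AMPST}.

The main algorithmic result of Amendola and Settepanella~\cite[Theorem~5.1]{AS} states that their algorithm \textsc{ComputeUniversalBasin} finds $\Psi(z)$ in $O(M^3\log M)$ time, where $M$ is the number of outcomes. Their proof rests on two theorems quoted from~\cite{MS}: a criterion for local optimality, and a description of $\Psi(z)$ by recursively defined layers~\cite[Theorems~2.5 and~2.11]{AS}. It also uses the irreducible components of a tournament.

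\bigskip

In this paper we replace these ingredients by one observation. Whether an object can move society away from $z$ does not depend on the other objects in the scheme. The authority may therefore use all the objects that cannot, and no choice of scheme remains to be made. There are fewer than $M$ objects, each is applied to $M$ outcomes, and each move is found in linear time. This already gives $O(M^3)$, and counting more carefully gives $O(M^{\log_2 6})$. The idea of searching backwards from $z$ is that of~\cite{MS,AS}, and the method for finding a move is classical. Our contribution is the reduction to one scheme, with the proof and the bounds that follow from it.

One point of interpretation needs care. As defined in~\cite[Section~2]{AS}, a best neighbor of $x$ has to beat only the other neighbors that are preferred to $x$. The algorithm in~\cite{AS}, like the proof of Theorem~3.6 there, requires it to beat all the other neighbors. We treat both conventions together. Under the second, Theorem~5.1 of~\cite{AS} holds as stated. Under the first, the printed algorithm can miss part of the basin, and the theorem holds once one of its tests is amended.

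Section~\ref{sec:prelim} recalls two elementary procedures, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} contains the reduction to one scheme, together with a short proof of the sharp bound on the number of local optima~\cite[Theorem~4.1]{AS}. In Section~\ref{sec:algorithm} we prove the main theorem and deduce the result on the original algorithm. The last section gives an example that separates the two conventions.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Tournaments}
A \emph{tournament} is an irreflexive relation $\succ$ on a finite set such that exactly one of $x\succ y$ and $y\succ x$ holds whenever $x\neq y$. If $x\succ y$, we say that $x$ \emph{dominates} $y$. A \emph{winner} of a subset $S$ is an element of $S$ that dominates all the others. There is at most one.

For non-empty $S$, two scans find the winner, or show that there is none, in $O(|S|)$ time. The first scan keeps a candidate and replaces it whenever the next element dominates it. A winner becomes the candidate when it is met and is never replaced. The second scan checks the final candidate against the rest of $S$. This method is well known; see~\cite{BRS,Procaccia} for the optimal number of comparisons.

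\paragraph{Graphs}
In a directed graph, a breadth-first search from $z$ along reversed arcs finds all the nodes that have a path to $z$, and their distances to $z$. Its time is linear in the number of nodes and arcs~\cite{CLRS}.

\section{Definitions and structure of the model}
\label{sec:model}

We state the model of~\cite{MS}, as presented in~\cite{AS}, in coordinates. An object is described there by the hyperplanes attached to a set of features, and we identify it with that set.

\paragraph{Features and social rules}
There are $n$ features, and the $i$-th takes $m_i\geqslant2$ values. (A feature with only one value can be deleted.) The set of \emph{social outcomes} is
\[
X=\prod_{i=1}^n\{0,\dots,m_i-1\},\qquad M=|X|\geqslant 2^n .
\]
As in~\cite{AS}, a \emph{social rule} is always complete and strict, that is, a tournament $\succ$ on $X$.

\paragraph{Objects schemes}
An \emph{object} is a non-empty set $I\subseteq\{1,\dots,n\}$. An \emph{objects scheme} is a set of objects, possibly overlapping, that covers $\{1,\dots,n\}$. The \emph{block} $X(x,I)$ is the set of outcomes that agree with $x$ outside $I$. For fixed $I$, the blocks partition $X$ into sets of size $m_I=\prod_{i\in I}m_i$.

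\paragraph{Neighbors}
The \emph{preferred neighbors} of $x$ for the object $I$ form the set
\[
\Phi(x,I)=\{y\in X(x,I)\mid y\succ x\}.
\]
The \emph{best neighbor} $b(x,I)$, which need not exist, is
\begin{itemize}
\item the winner of $\Phi(x,I)$, under the \emph{ordinary} convention;
\item the winner of $X(x,I)$, provided it is not $x$, under the \emph{strong} convention.
\end{itemize}
The ordinary convention is the definition given in~\cite{AS}. Statements that name neither convention hold for both.

\paragraph{Basins of attraction}
A \emph{domination path through} a scheme $A$ is a sequence $x_0,\dots,x_s$, with $s\geqslant0$, in which each $x_j$ with $j\geqslant1$ equals $b(x_{j-1},I_j)$ for some $I_j\in A$. An outcome $z$ is a \emph{local optimum for $A$} if $\Phi(z,I)=\emptyset$ for all $I\in A$. In that case its \emph{basin} $\Psi(z,A)$ is the set of starting points of the domination paths through $A$ that end at $z$. Otherwise $\Psi(z,A)$ is empty. The \emph{universal basin of attraction} is
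\[
\Psi(z)=\bigcup_A\Psi(z,A),
\]
and $z$ is a \emph{u-local optimum} if $\Psi(z)=X$. The \emph{deepness} of $x\in\Psi(z)$ is the least length $s$ of a domination path from $x$ to $z$ through a scheme for which $z$ is a local optimum.

Agendas, which list the objects of $A$ with repetitions allowed, add no constraint here. Any path follows the agenda that begins with $I_1,\dots,I_s$ and continues with the rest of $A$.

\paragraph{Running time}
Outcomes are numbered in mixed radix, and $\succ$ is given as an $M\times M$ table. Table look-ups and operations on indices have unit cost. The blocks of an object $I$ can then be listed in $O(M)$ total time, by counting through $X$ with the digits in $I$ moving fastest. Indeed, the blocks appear one after another, and the $k$-th fastest digit changes at most $M/2^{k-1}$ times.

\section{Theoretical results}
\label{sec:results}

For an outcome $z$, let
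\[
A^z=\{I\mid I\text{ is an object and }\Phi(z,I)=\emptyset\}.
\]

\begin{prop}\label{prop:largest}
If $A^z$ does not cover $\{1,\dots,n\}$, then $\Psi(z)$ is empty. Otherwise $\Psi(z)=\Psi(z,A^z)$, and the deepness of $x\in\Psi(z)$ is the least length of a domination path from $x$ to $z$ through $A^z$.
\end{prop}

\begin{proof}
By definition, $z$ is a local optimum for a scheme $A$ exactly when $A\subseteq A^z$. If $A^z$ does not cover the features, there is no such scheme. If it does, then $A^z$ is itself such a scheme, and a path through any $A\subseteq A^z$ is also a path through $A^z$.
\end{proof}

This proposition is all that the algorithm needs. The next result is independent of it. It is proved in~\cite[Theorem~4.1]{AS} by two inductions; we use instead the projection argument of the Singleton bound~\cite{Singleton} and the usual check-digit code.

\begin{teo}
Suppose that $m_1$ is the largest of the $m_i$. Then at most $m_2\cdots m_n$ outcomes are local optima for some scheme, and there is a social rule attaining this number.
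\end{teo}

\begin{proof}
Every scheme has an object containing the first feature, so a local optimum $z$ is the winner of $X(z,\{1\})$. There are $m_2\cdots m_n$ such blocks, which gives the bound.

The set $C=\{v\in X\mid v_1\equiv v_2+\dots+v_n \pmod{m_1}\}$ has $m_2\cdots m_n$ elements. Changing a single feature alters one side of the congruence by a non-zero amount of absolute value less than $m_1$, and so leads out of $C$. Hence, in a linear order that puts $C$ above its complement, every element of $C$ is a local optimum for $\{\{1\},\dots,\{n\}\}$.
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

Given a social rule and an outcome $z$, proceed as follows.

\begin{enumerate}[Step~1.]
\item Compute $A^z$. If it does not cover the features, return $\emptyset$.
\item Form the graph $\Gamma$ on $X$ with an arc $x\to b(x,I)$ for every $x\in X$ and $I\in A^z$ such that $b(x,I)$ exists.
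\item By breadth-first search, return the nodes of $\Gamma$ that have a path to $z$, with their distances to $z$.
\end{enumerate}

\begin{teo}\label{teo:main}
For every complete strict social rule on $M$ outcomes and every outcome $z$, this algorithm computes $\Psi(z)$ and the deepness of each of its elements. It takes $O(M^{\log_2 6})$ time under the ordinary convention and $O(M^2)$ time under the strong one. In particular, in both cases it takes $O(M^3\log M)$ time.
\end{teo}

\begin{proof}
The paths of $\Gamma$ are the domination paths through $A^z$, so the output is correct by Proposition~\ref{prop:largest}.

There are fewer than $2^n$ objects and fewer than $2^nM$ arcs. Thus listing all the blocks, Step~1 and Step~3 take $O(2^nM)=O(M^2)$ time. Under the strong convention, Step~2 looks for one winner in each block. This costs $O(M)$ per object, and again $O(2^nM)$ in all.

Under the ordinary convention, listing $\Phi(x,I)$ and looking for its winner costs $O(m_I)$. The time of Step~2 is therefore at most a constant times
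\[
M\sum_{I\subseteq\{1,\dots,n\}} m_I
=M\prod_{i=1}^n(m_i+1)
\leqslant\Bigl(\frac32\Bigr)^{n}M^2
\leqslant M^{\log_2 6},
\]
where we used $m_i\geqslant2$ and $n\leqslant\log_2M$.
\end{proof}

\paragraph{The original algorithm}
It remains to see that \textsc{ComputeUniversalBasin}~\cite[Section~5]{AS} performs the same search. Write $D(x,y)$ for the set of features in which $x$ and $y$ differ.

That algorithm first discards the irreducible (that is, strongly connected) components of the tournament that dominate the component of $z$. It returns $\emptyset$ if $|D(w,z)|=1$ for some $w\succ z$. Otherwise it sets $E_0=\{z\}$, and puts into $E_{k+1}$ each remaining outcome $x$, not yet placed, for which some $y\in E_k$ satisfies
\begin{enumerate}[(a)]
\item $y\succ x$;
\item $D(w,z)\nsubseteq D(x,y)$ for all $w\succ z$;
\item $D(w,y)\nsubseteq D(x,y)$ for all $w\succ y$.
\end{enumerate}
It stops at the first empty layer and returns the union of the layers.

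\begin{teo}\label{teo:original}
Under the strong convention, \textsc{ComputeUniversalBasin} computes $\Psi(z)$ in $O(M^3\log M)$ time. The same holds under the ordinary convention if {\rm(c)} is imposed only on those $w$ that also satisfy $w\succ x$.
\end{teo}

\begin{proof}
Shrinking an object shrinks its blocks, so $A^z$ is closed under taking non-empty subsets. Hence it covers the features exactly when it contains all the singletons, and the test for returning $\emptyset$ agrees with Step~1.

Let $x\neq y$ and $J=D(x,y)$. Since $D(w,v)\subseteq J$ means $w\in X(v,J)$, condition~(b) says that $J\in A^z$. Since $X(y,J)=X(x,J)$, condition~(a) and the relevant form of~(c) say that $y=b(x,J)$. So a pair that passes the tests is an arc of $\Gamma$. Conversely, let $y=b(x,I)$ with $I\in A^z$. Then $J\subseteq I$, so $J\in A^z$. Also $y=b(x,J)$, because the winner of a set wins every subset that contains it.

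Thus (a)--(c) describe the arcs of $\Gamma$, and the layers are those of Step~3. Nothing is lost by the initial discarding: each discarded outcome dominates each retained one, so no arc of $\Gamma$ leads from the former to the latter.

The components take $O(M^2)$ time to find~\cite{Tarjan}. Each ordered pair $(x,y)$ is tested at most once, at cost $O(Mn)$, and $n\leqslant\log_2M$.
\end{proof}

\begin{rem}
Either search decides whether $z$ is a u-local optimum. By Proposition~\ref{prop:largest}, when it is one, the single scheme $A^z$ serves for every starting point. Only the agenda may have to vary.
\end{rem}

\section{An example}

We show that the amendment in Theorem~\ref{teo:original} cannot be omitted. Take two features with $m_1=3$ and $m_2=2$, and any social rule such that
\begin{gather*}
00\succ10,\qquad 00\succ20,\qquad 00\succ01,\qquad 11\succ00,\\
11\succ10,\qquad 21\succ20,\qquad 01\succ11\succ21\succ01.
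\end{gather*}
For $z=00$ we have $A^z=\{\{1\},\{2\}\}$. Under both conventions, $\Gamma$ has arcs from $10$, $20$ and $01$ to $z$.

Under the ordinary convention, $\Phi(21,\{1\})=\{11\}$ and $\Phi(11,\{1\})=\{01\}$ give the path
\[
21\to11\to01\to00.
\]
Hence $\Psi(z)=X$, and $z$ is a u-local optimum.

Under the strong convention, no arc leaves $11$ or $21$. Their block $\{01,11,21\}$ for the first feature has no winner, and each of them wins its own block for the second feature. Hence $\Psi(z)=\{00,10,20,01\}$. By Theorem~\ref{teo:original}, this smaller set is what the unamended algorithm returns.

\end{document}
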